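# A Short Proof of the Product Lower Bound on the Likelihood of a Preference DAG

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jagabathula, Mitrofanov and Vulcano (2022) proved that, under the multinomial logit model, the probability that a ranking is consistent with a directed acyclic graph (DAG) is at least an explicit product over its nodes. For positive weights, the bound is exact if and only if every node has at most one incoming edge in the transitive reduction. We prove the bound and its equality condition in one induction, by conditioning on the top-ranked product. The proof uses only the definition of the model and the fact that every node of a DAG can be reached from a source.

## 1. Introduction

A customer's purchases reveal some of her pairwise preferences, and these can be recorded in a DAG. Fitting a multinomial logit (MNL) model to such data requires the probability that a random ranking respects every edge. This probability is #P-hard to compute even when all weights are equal (Brightwell and Winkler 1991).

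Jagabathula, Mitrofanov and Vulcano (2022), henceforth JMV, therefore work with a product formula. Their main theoretical result, Proposition 1, says that this formula is a lower bound for every DAG. For positive weights, the bound is strict unless the transitive reduction is a forest of trees directed away from their roots. Their proof works upward from the bottom of the DAG, contracting subtrees and duplicating nodes until a forest remains.

We work from the top. A consistent ranking must start at a source, and deleting a source removes one factor of the product formula and leaves the others unchanged. The inequality then reduces to a union bound.

### 1.1. Related literature

With equal weights, the result is the hook inequality for linear extensions, due with its equality condition to Björner and Wachs (1989, Theorem 6.3). Other proofs of that inequality were given by Hammett and Pittel (2008), by Chan, Pak and Panova (2023), and by Reiner (see Chan et al. 2023, Section 5). Chan and Pak (2023, Section 6) survey this work. For forests, the equal-weight formula is in Knuth (1973, Section 5.1.4, Exercise 20). The weighted formula is in Chapoton et al. (2008, Lemma 5.3) and in Jagabathula and Vulcano (2018, Proposition 3.2).

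Our argument has clear precedents. Induction by deleting a root is the standard proof of Knuth's formula. Choosing a source in proportion to its number of descendants is used in the importance sampling method of Jensen and Beichl (2020) for counting linear extensions. The equal-weight form of our calculation underlies that sampler, and we claim no novelty for it. Our contribution is to show that this induction proves JMV's weighted result in full, including strictness, with no auxiliary lemma.

## 2. Preliminaries on DAGs

Let $\mathcal N$ be a set of $n\ge1$ products with weights $v_a>0$, and write $v(U)=\sum_{a\in U}v_a$ for $U\subseteq\mathcal N$. The MNL, or Plackett–Luce, model assigns to a ranking $\sigma=(b_1,\dots,b_n)$, listed from most to least preferred, the probability

$$\lambda(\sigma)=\prod_{r=1}^n\frac{v_{b_r}}{v_{b_r}+\dots+v_{b_n}}. \tag{1}$$

Let $D$ be a DAG on $\mathcal N$. A ranking is *consistent* with $D$ if $a$ precedes $b$ for every edge $(a,b)$, and $S_D$ denotes the set of such rankings. The *reachability set* $\Psi_D(a)$ consists of $a$ and all nodes that a directed path from $a$ can reach. The likelihood of $D$ and its product approximation are

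$$\lambda(D)=\sum_{\sigma\in S_D}\lambda(\sigma),\qquad \tilde\lambda(D)=\prod_{a\in\mathcal N}\frac{v_a}{v(\Psi_D(a))}.$$

An edge $(a,b)$ is *redundant* if a longer directed path also leads from $a$ to $b$. Deleting it changes neither $\lambda(D)$ nor $\tilde\lambda(D)$. Following JMV, we may therefore replace $D$ by its transitive reduction and assume that it is *reduced*, meaning that it has no redundant edge.

A *source* is a node with no incoming edge, and a *v-node* is a node with at least two. We write $D-s$ for the DAG obtained by deleting the node $s$ and its edges. It is reduced whenever $D$ is. The quantities $\lambda(D-s)$ and $\tilde\lambda(D-s)$ are computed on the universe $\mathcal N\setminus\{s\}$ with the same weights.

## 3. Technical results

Section 3.1 contains the whole proof of the main result. Sections 3.2 and 3.3 derive JMV's remaining bounds from it, essentially by their arguments. The propositions carry the same numbers as theirs.

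### 3.1. Lower bound on the probability of a DAG

**Proposition 1.** *For every reduced DAG $D$ and all positive weights,*

$$\tilde\lambda(D)\le\lambda(D),$$

*with equality if and only if $D$ has no v-node.*

**Proof of Proposition 1:** We use induction on $n$.

**Base case:** If $n=1$, both sides equal $1$ and there is no v-node.

**Induction step:** Let $n\ge2$, assume the proposition for $n-1$ nodes, and let $H$ be the set of sources of $D$. A ranking is consistent with $D$ exactly when it starts with some $s\in H$ and continues with a ranking consistent with $D-s$. Also, no other node reaches a source, so deleting $s$ leaves all other reachability sets unchanged. Hence

$$\lambda(D)=\sum_{s\in H}\frac{v_s}{v(\mathcal N)}\,\lambda(D-s),\qquad \tilde\lambda(D)=\frac{v_s}{v(\Psi_D(s))}\,\tilde\lambda(D-s)\quad\text{for each }s\in H. \tag{2}$$

Following edges backward from any node leads to a source, so the sets $\Psi_D(s)$, $s\in H$, cover $\mathcal N$. Therefore

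$$
\begin{aligned}
\lambda(D)&\ \ge\ \sum_{s\in H}\frac{v_s}{v(\mathcal N)}\,\tilde\lambda(D-s) &&\text{[by (2) and induction]}\\
&\ =\ \tilde\lambda(D)\sum_{s\in H}\frac{v(\Psi_D(s))}{v(\mathcal N)} &&\text{[by (2)]}\\
&\ \ge\ \tilde\lambda(D) &&\text{[by the covering].}
\end{aligned}
\tag{3}
$$

Suppose that $D$ has no v-node. Then no $D-s$ has one, so the first inequality in (3) is an equality by induction. The backward path from each node is unique, so the covering sets are disjoint and the second inequality is an equality too.

Suppose instead that $D$ has edges $(a,y)$ and $(b,y)$ with $a\ne b$. If $a$ and $b$ are both sources, then $y$ is covered twice and the second inequality is strict. Otherwise, say $a$ is not a source, and choose a source $s$ that reaches $a$. Then $s\ne a,y$, and $s\ne b$ because $(b,y)$ is not redundant. Thus $y$ is still a v-node in $D-s$, and the first inequality is strict by induction. $\square$

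**Remark.** The weak inequality extends to nonnegative weights. If some weight is zero and both sides are defined, then $\tilde\lambda(D)=0$. If the two sides are instead defined as limits along positive weights, the inequality passes to the limit. JMV assert strictness only for positive weights.

### 3.2. Upper bound and approximation error

**Proposition 2.** *Let $D$ be a reduced DAG with positive weights, and obtain $\bar D$ from it by deleting edges. Then $\lambda(D)\le\lambda(\bar D)$, strictly if at least one edge is deleted.*

**Proof of Proposition 2:** We have $S_D\subseteq S_{\bar D}$. If $(a,b)$ is deleted, then $\bar D$ has no path from $a$ to $b$, since $D$ is reduced. Adding $(b,a)$ to $\bar D$ therefore gives a DAG. Any ranking consistent with that DAG belongs to $S_{\bar D}\setminus S_D$ and has positive probability. $\square$

From now on, $\bar D$ is any forest obtained from $D$ by deleting all but one incoming edge at each v-node. We use three parameters:

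- $\ell$ is the largest size of a reachability set in $D$;
- $p$ is the number of nodes whose reachability set contains a v-node;
- $\Delta$ is the largest ratio $v_b/v_a$ with $b\in\Psi_D(a)\setminus\{a\}$, or $0$ if $D$ has no edges.

**Proposition 3.** *For a reduced DAG $D$ with positive weights,*

$$0\le\log\frac{\lambda(D)}{\tilde\lambda(D)}\le\log\frac{\lambda(\bar D)}{\tilde\lambda(D)}\le p\log(1+\ell\Delta).$$

*In particular, both ratios tend to $1$ along any sequence of instances with $n^2\Delta\to0$.*

**Proof of Proposition 3:** The first two inequalities are Propositions 1 and 2. Since $\bar D$ has no v-node, Proposition 1 also gives

$$\frac{\lambda(\bar D)}{\tilde\lambda(D)}=\frac{\tilde\lambda(\bar D)}{\tilde\lambda(D)}=\prod_{a\in\mathcal N}\frac{v(\Psi_D(a))}{v(\Psi_{\bar D}(a))}.$$

If $\Psi_D(a)$ contains no v-node, then no path from $a$ uses a deleted edge, and the factor for $a$ is $1$. Each of the other $p$ factors is at most $v(\Psi_D(a))/v_a\le1+\ell\Delta$. Finally, $p\log(1+\ell\Delta)\le p\ell\Delta\le n^2\Delta$. $\square$

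### 3.3. Bounds on the probability of purchase

Let $S\subseteq\mathcal N$ be an offer set and let $a\in S$. Write $f$ for the probability that $a$ is the most preferred product in $S$, given that the ranking is consistent with $D$. If another member of $S$ reaches $a$, then $f=0$. Otherwise, adding the edges $(a,b)$ for $b\in S\setminus\{a\}$ creates no cycle. Let $D'$ be the transitive reduction of the resulting DAG, so that $f=\lambda(D')/\lambda(D)$. Define

$$\underline f=\frac{\tilde\lambda(D')}{\lambda(\bar D)},\qquad \hat f=\frac{\tilde\lambda(D')}{\tilde\lambda(D)},\qquad \overline f=\frac{\lambda(\overline{D'})}{\tilde\lambda(D)}.$$

**Proposition 4.** *Let $D$ be a reduced DAG with positive weights, and suppose that no other member of $S$ reaches $a$. Let each of $p,\ell,\Delta$ be the larger of its values for $D$ and $D'$. Then $f$ and $\hat f$ lie in $[\underline f,\overline f]$, and*

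$$\log(\overline f/\underline f)\le2p\log(1+\ell\Delta).$$

*In particular, $\overline f/\underline f\to1$ if $n^2\Delta\to0$.*

**Proof of Proposition 4:** For the first claim, apply Propositions 1 and 2 to the numerators and denominators. For the second, apply Proposition 3 to each factor of

$$\frac{\overline f}{\underline f}=\frac{\lambda(\overline{D'})}{\tilde\lambda(D')}\cdot\frac{\lambda(\bar D)}{\tilde\lambda(D)}.\qquad\square$$

## 4. Comparison with earlier proofs

**General weights.** JMV's is the only earlier proof of the weighted result that we know. It inducts on the total excess in-degree and rests on two lemmas in their online appendix. Lemma A1 factors out a hanging tree by decomposing rankings into interleavings. Lemma A2 duplicates a leaf and compares likelihoods through an injection on an enlarged universe. The proof also imports three results from Jagabathula and Vulcano (2018): an interleaving formula, the consistency of the model under restriction to subsets, and the forest formula.

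Section 3.1 uses none of these five statements. In particular, the first identity in (2) does not need consistency under restriction, because it only separates the first factor of (1). The forest formula is obtained as the equality case.

**Equal weights.** Björner and Wachs construct a sorting map and show that it is injective. Hammett and Pittel use geometric probability. Chan, Pak and Panova apply the FKG inequality to order polynomials and pass to a limit. Reiner's proof, the shortest of these four, establishes a $q$-analogue through generating functions of $P$-partitions and lets $q\to1$.

Reiner's idea also suggests a short route for general weights. The quantity $\lambda(D)/\prod_a v_a$ is the Laplace transform of an order cone (Boussicault et al. 2012, Proposition 3.1), and one can restrict the integral to the subcone spanned by the indicator vectors of the reachability sets. That route requires the integral representation, a change of variables, and a separate analysis of when the two cones coincide. The proof in Section 3.1 works directly with the finite sum that defines $\lambda(D)$, and both the bound and its equality condition come from the three lines of (3).
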